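# A Nearly Optimal Lower Bound for Properly Learning Decision Trees with Constant Error under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

In this paper, we show that the $n^{O(\log\log n)}$-time algorithm of Blanc, Lange, Qiao, and Tan for properly learning decision trees under the uniform distribution is essentially optimal. Assuming the randomized gap exponential time hypothesis (Gap-ETH), no algorithm properly learns decision trees of size $n$ in time $n^{\log\log n/(\log\log\log n)^{25}}$. This holds with membership queries, without noise, for every constant error $\varepsilon<1/2$, and for hypotheses of size $n^C$ with any constant $C<2$. Under the stronger, label cover form of Gap-ETH, the bound holds for every constant $C$. Then no polynomial time algorithm outputs a decision tree with a constant advantage over random guessing.

## 1. INTRODUCTION

In the PAC model of Valiant (1984), the form required of the hypothesis can decide whether learning is feasible. For example, $k$-term DNF is learnable for constant $k\geq2$, but is not properly learnable unless RP = NP (Pitt and Valiant, 1988). Proofs of this kind concentrate the distribution on a few carefully chosen vectors. Sakai, Takimoto, and Maruoka (1999) showed that the obstacle disappears when the distribution is smooth, and in particular when it is uniform: every function of a constant number of terms is then properly learnable. It is natural to ask whether this remains so when the number of terms grows. Decision trees are the basic test case. A tree with $n$ leaves is the OR of at most $n$ disjoint terms, and it can be learned improperly under the uniform distribution in polynomial time with membership queries (Kushilevitz and Mansour, 1993).

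Ehrenfeucht and Haussler (1989) learned trees of size $n$ by larger trees in time $n^{O(\log n)}$. For the uniform distribution and constant error, Blanc *et al.* (2021) used membership queries to find a tree of size $n$ in time $n^{O(\log\log n)}$. They asked whether polynomial time is possible, even with larger trees as hypotheses (Blanc *et al.*, 2022). The hardness results of Hancock *et al.* (1996), Alekhnovich *et al.* (2008), and Koch *et al.* (2023a) concern the distribution-free setting. The closest results are those of Koch *et al.* (2023b, 2024), which allow membership queries but also rely on specially constructed distributions.

The main result of this paper says that the exponent $\log\log n$ is necessary, up to a power of $\log\log\log n$. Under Gap-ETH, learning trees of size $n$ with any constant error $\varepsilon<1/2$, by trees of size $n^C$ with $C<2$, takes time
$$n^{(\log\log n)^{1-o(1)}}.$$
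Under a stronger hypothesis, stated in Section 2, the same is true for every $C$, and the question of Blanc *et al.* has a negative answer even for $\varepsilon=0.49$.

We first describe the idea of the reduction. It rests on two lemmas, called the Commitment Lemma (Lemma 2) and the Shortcut Lemma (Lemma 4). Let $\Phi$ be a system of constraints on $N$ variables that takes time $2^{\Omega(N)}$ to solve. We construct a function which is easy to evaluate without knowing a solution, and which has a tree of depth about $N/\log N$ when a solution exists. The *choice* of each query in this tree must therefore express about $\log N$ bits of the solution. To arrange this, we divide the variables of $\Phi$ into blocks of size about $\log N$ and reserve a few input bits for each assignment to each block. The intended tree reads these bits for just one assignment per block.

The Commitment Lemma forces the chosen assignments to satisfy the constraints. We group the constraints into batches and attach a search problem to each batch. To solve it, a tree uses the bits it has read as addresses into tables stored in the input, and the tables name the constraints to be checked. This adapts the random oracle arguments of Kilian (1992) and Micali (2000), with the uniformly random input serving as the oracle. A solution of the search problem is called a ticket.

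The Shortcut Lemma turns each search problem into a total Boolean function $g_e$, using ideas from pointer functions (Göös *et al.*, 2015) and cheat sheets (Aaronson *et al.*, 2016). A tree holding a valid ticket evaluates $g_e$ cheaply on every input. A tree without one remains slightly uncertain of $g_e$, even after many more queries. How much uncertainty remains depends on the number of possible tickets. We keep this number down to $N^{o(1)}$, and the uncertainty is then $N^{-o(1)}$. There are $N^{1-o(1)}$ batches, so the XOR of all the $g_e$ is unpredictable. The XOR adds little to the depth of the intended tree, because the expensive queries, those that express the solution, are shared by all batches.

## 2. PRELIMINARIES

Logarithms are to base 2. The size of a decision tree is its number of leaves. We assume that no variable is queried twice on a path. When convenient, we allow leaves to carry outputs other than 0 and 1. The error of a hypothesis $h$ for a target $f$ is $\Pr[h(v)\neq f(v)]$, where $v$ is uniformly distributed.

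DEFINITION 1. A randomized algorithm $(C,\varepsilon)$-learns decision trees if the following holds for every $n$ and every function $f$ of $n$ variables that has a decision tree of size at most $n$. Given $n$, uniform random examples, and membership queries to $f$, the algorithm outputs, with probability at least $2/3$, a decision tree of size at most $n^C$ and error at most $\varepsilon$.

A *system of type* $(\Lambda,k,\Delta)$ has $N$ variables over a finite alphabet $\Lambda$ and $m$ constraints. Each constraint involves between 1 and $k$ variables, and each variable occurs in between 1 and $\Delta$ constraints. The type is always constant, so $m=\Theta(N)$.

DEFINITION 2. A list assignment gives each variable a possibly empty subset of $\Lambda$. It satisfies a constraint if a value can be chosen from the list of each of its variables so that the constraint holds. A system is $(\rho,\gamma)$-far if every list assignment of total size at most $\rho N$ leaves at least $\gamma m$ constraints unsatisfied.

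Call a promise problem *exponentially hard* if, for some $\delta>0$, no bounded-error randomized algorithm solves it in time $O(2^{\delta N})$. We use the following two hypotheses.

*Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017). For some $\gamma_0>0$ and $\Delta_0$, the following problem is exponentially hard. Given a 3-CNF formula on $N$ variables, each occurring in between 1 and $\Delta_0$ clauses, decide whether it is satisfiable or every assignment violates at least a $\gamma_0$ fraction of the clauses.

The usual formulation allows any formula with $O(N)$ clauses. It is equivalent to this one by the linear size reduction of Papadimitriou and Yannakakis (1991).

*Strong Gap-ETH.* For every $\eta>0$ there are $\Lambda$ and $\Delta$ for which the following problem is exponentially hard. Given a system over $\Lambda$ in which every constraint has two variables and every variable occurs in exactly $\Delta$ constraints, decide whether it is satisfiable or every assignment satisfies less than an $\eta$ fraction of the constraints.

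The second hypothesis would follow from the randomized exponential time hypothesis and a linear size reduction to regular label cover with small soundness. Reductions of size $N\,\mathrm{polylog}\,N$ are known (Bafna *et al.*, 2025). We do not know how to derive it from Gap-ETH.

Let $H(\rho)$ be the statement that, for some type and some $\gamma>0$, it is exponentially hard to distinguish satisfiable systems from $(\rho,\gamma)$-far systems. The two hypotheses are used only through the next lemma.

LEMMA 1. (i) *Gap-ETH implies $H(\rho)$ for every $1<\rho<2$.*

(ii) *Strong Gap-ETH implies $H(\rho)$ for every $\rho>1$.*

*Proof.* (i) Let $F$ be a formula as in Gap-ETH, with variables $1,\dots,N$ and $m\geq N/3$ clauses. Put $\theta=(2-\rho)/3$, $\beta=\gamma_0/(6\Delta_0)$, and $a=\lceil 2/(\beta\theta)\rceil$. Take independent random permutations $\psi_1,\dots,\psi_a$ of the variables, and call $(\psi_1(j),\dots,\psi_a(j))$ the $j$th bundle. The probability that some set of at least $\theta N$ bundles misses at least $\beta N$ variables is at most $4^N(1-\beta)^{a\theta N}=o(1)$. Assume that this does not happen.

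For each bundle introduce a variable over $\{0,1\}^a$ that proposes values for its members. For each clause introduce a constraint on the at most $3a$ bundles that contain a variable of the clause. It requires that all proposals for each variable of the clause agree, and that the agreed values satisfy the clause. This system has constant type and is satisfiable if $F$ is.

Suppose that every assignment violates at least $\gamma_0m$ clauses. Consider a list assignment of total size at most $\rho N$, with $N_0$ empty lists and $N_1$ singletons. Then $2N_0+N_1\geq3\theta N$. If $N_0\geq\theta N$, at least $\theta N/(3a)=\Omega(m)$ constraints are unsatisfied.

Otherwise $N_1\geq\theta N$, so all but $\beta N$ variables of $F$ lie in a bundle with a singleton list. Give each such variable a value proposed by such a list, and set the others arbitrarily. At least $\gamma_0m-\beta N\Delta_0\geq\gamma_0m/2$ clauses are violated and contain only variables of the first kind. The lists do not satisfy the corresponding constraints.

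(ii) Take $\eta=1/(256\rho^2)$. Suppose that lists of total size at most $\rho N$ satisfy more than $m/2$ constraints. At most $N/8$ lists have more than $8\rho$ elements, and their variables occur in at most $m/4$ constraints. Choosing a random element from each nonempty list therefore satisfies at least $(m/4)/(8\rho)^2=\eta m$ constraints in expectation. Hence the negative instances are $(\rho,1/2)$-far. ∎

## 3. REDUCTION

Let $\Phi$ be a system of a fixed type $(\Lambda,k,\Delta)$, with $N$ sufficiently large. Asymptotic estimates refer to $N\to\infty$. They may depend on the fixed constants, but are uniform over systems and decision trees.

Let $q$ be the largest integer with $2^qq^{12}\leq\log N$, and put $\ell=2^q$. Thus
$$q\sim\log\log N,\qquad \ell=\Theta(\log N/q^{12}),$$
and every fixed power of $q$ is $o(\ell)$. We make no attempt to optimize the powers of $q$.

Divide the variables of $\Phi$ into $w=\lceil N/\ell\rceil$ *blocks* of size at most $\ell$. A *label* is a block together with an assignment to its variables. A *witness* for a constraint $c$ attaches to each variable $y$ of $c$ a label of the block of $y$, in such a way that the resulting values of the variables satisfy $c$.

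Form $K=\lfloor m/\ell^2\rfloor$ disjoint *batches* of $\ell^2$ constraints, and arrange each batch in $\ell$ rows of $\ell$ constraints. Finally, put
$$D=\left\lceil(1+q^{-1/2})\,wq^{12}\right\rceil=\Theta(Nq^{24}/\log N).\tag{1}$$

The input of the target function will be $(x,z_1,\dots,z_K)$. A *cell* is a designated group of input bits. The vector $x$ consists of the following disjoint parts.

* For each label $\alpha$ there are $q^3$ groups of $q^9$ bits. The parities of these groups form the *tag* of $\alpha$, a string of $q^3$ bits.
* For each batch $e$, row $i$, and row vector $\sigma$ there is a *row cell* $R_e[i,\sigma]$ of $q^3$ bits. A *row vector* assigns a $q^3$-bit string $\sigma(c,y)$ to each constraint $c$ of the row and each variable $y$ of $c$.
* For each batch $e$ and each sequence $\tau=(\tau_1,\dots,\tau_\ell)$ of $q^3$-bit strings there is a *challenge cell* $P_e[\tau]$ of $2q^3$ bits. Its content is read as a sequence of $q^2$ constraints of $e$.

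DEFINITION 3. A ticket for batch $e$ consists of a sequence $\tau$, constraints $c_1,\dots,c_{q^2}$ of $e$, and, for each $r$, a witness for $c_r$ and a row vector $\sigma_r$ for the row $i_r$ containing $c_r$. It is valid on $x$ if

(a) $P_e[\tau]=(c_1,\dots,c_{q^2})$;

(b) $R_e[i_r,\sigma_r]=\tau_{i_r}$ for every $r$;

(c) for every $r$ and every variable $y$ of $c_r$, the label attached to $y$ by the $r$th witness has tag $\sigma_r(c_r,y)$.

A batch has at most $M=2^{O(\ell q^5)}=N^{o(1)}$ tickets. The validity of a ticket can be decided by querying $O(q^{14})$ bits.

LEMMA 2 (Commitment Lemma). (i) *If $\Phi$ is satisfiable, some decision tree of depth $wq^{12}+O(K\ell q^3)$ outputs, on every $x$, a valid ticket for every batch.*

(ii) *Let $\Phi$ be $(\rho,\gamma)$-far, and let $C'<\rho$ be a constant. Suppose that a decision tree of depth at most $C'D$ outputs a list of at most $q^5$ tickets for each batch. With probability $1-o(1)$ over uniform $x$, at least $\gamma K/3$ of the lists contain no valid ticket.*

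*Proof.* (i) Fix a solution and read the tags of its $w$ labels. For row $i$ of batch $e$, let $\sigma^i(c,y)$ be the tag read for the block of $y$. Read $\tau_i=R_e[i,\sigma^i]$ for all $i$, and then read $P_e[\tau]$. The solution supplies a witness for every constraint named there, which completes a valid ticket.

(ii) Extend the tree so that it queries all bits of all cells and labels occurring in its output tickets. This adds $O(Kq^{19})=o(D)$ queries.

A cell is *touched* when one of its bits is first queried. A label is *opened* when $q^3-q^2$ of its groups have been queried completely. Given the preceding answers, the content of a cell about to be touched is uniform. At the moment a label is opened, the other $q^2$ bits of its tag are still uniform, since each of their groups has an unqueried bit.

Call a constraint *covered* at a given moment if it has a witness consisting of opened labels. Opening a label takes at least $(1-1/q)q^{12}$ queries, so at most $(C'+o(1))w$ labels are ever opened. Give each variable the list of values that these labels assign to it. The total size of the lists is at most $\rho N$. Hence at least $\gamma m$ constraints are never covered.

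Call a batch *deficient* if at least $\gamma\ell^2/2$ of its constraints are never covered. Fewer than $\ell^2$ constraints lie outside the batches, so at least $\gamma K/2-1$ batches are deficient.

Call a batch *busy* if more than $\ell^2$ of its cells are touched, or if one of its variables lies in a block with more than $\ell^3$ opened labels. A block meets at most $\Delta\ell$ batches. The number of busy batches is therefore at most
$$O(D/\ell^2)+O(w/\ell^3)\cdot\Delta\ell=o(K).$$

Fix a batch $e$. Consider only its first $\ell^2$ touched cells, and the first $\ell^3$ opened labels in each of the at most $k\ell^2$ blocks that meet it. Define three events.

* $E_1$: a challenge cell is touched while at least $\gamma\ell^2/2$ constraints of $e$ are uncovered, and it names only constraints that are covered at that moment.
* $E_2$: a row cell $R_e[i,\sigma]$ is touched after a challenge cell $P_e[\tau]$, and its content equals $\tau_i$.
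* $E_3$: a label is opened after a row cell $R_e[i,\sigma]$ is touched, and its tag equals an entry of $\sigma$.

In $E_2$ and $E_3$, the addresses $\tau$ and $\sigma$ are determined by the preceding history. By the uniformity noted above,
$$\Pr[E_1\cup E_2\cup E_3]\leq \ell^2(1-\gamma/2)^{q^2}+\ell^42^{-q^3}+k^2\ell^82^{-q^2}=o(1).$$
By Markov's inequality, with probability $1-o(1)$ these events occur for only $o(K)$ batches.

Now suppose that $e$ is deficient and not busy, and that a valid ticket for $e$ is output. If $E_2$ does not occur, (b) shows that the row cells of the ticket were touched before its challenge cell. If $E_3$ does not occur, (c) shows that the labels of each witness were opened before the corresponding row cell was touched. So if neither occurs, all of $c_1,\dots,c_{q^2}$ were covered when the challenge cell was touched, and $E_1$ occurs by (a).

Thus, with probability $1-o(1)$, all but $o(K)$ deficient batches receive no valid ticket. ∎

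We next convert the search for a ticket into a Boolean function. Put
$$d=\ell q^{10},\qquad \Gamma=\ell q^{13}.$$
A *hint table* consists of $d$ lines of $q^4$ cells each. The next lemma provides, for each ticket, the hint cells that its holder will read.

LEMMA 3. *There are sets $W_1,\dots,W_M$, each containing one hint cell from every line, with the following property. For every set $Q$ of at most $\Gamma$ hint cells, some set $U$ of at most $d$ hint cells is disjoint from $Q$ and meets $W_\pi$ for all but at most $q^5$ indices $\pi$.*

*Proof.* Choose the cells of all the $W_\pi$ independently and uniformly from their lines. For fixed $Q$, the number $Z=|W_\pi\cap Q|$ is a sum of independent indicators with mean at most $\Gamma/q^4=d/q$. Hence
$$\Pr[Z\geq d/2]\leq 4^{-d}\,\mathbb E[16^Z]\leq4^{-d}e^{15d/q}\leq2^{-d}.$$
The probability that some $Q$ has $q^5$ indices with $Z\geq d/2$ is at most $2^{dq^4}(M2^{-d})^{q^5}<1$. Fix a family for which there is no such $Q$.

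Given $Q$, choose $\ell q^6$ lines independently at random, and let $U$ consist of their cells outside $Q$. Then $|U|\leq d$. A set $W_\pi$ with $|W_\pi\cap Q|<d/2$ misses $U$ with probability at most $2^{-\ell q^6}<1/M$. Some choice of $U$ therefore meets all these sets. ∎

Number the tickets of each batch, so that a ticket $\pi$ has a set $W_\pi$. A vector $z$ consists of the following cells.

* There are $\ell$ *columns* of $\ell q$ cells. Each cell has a field of $q$ bits and a field of $2q$ bits. It is *marked* if its first field is zero. The *address* of a column is the bitwise XOR of its second fields. A *key* is a pair $(j,a)$, where $j$ is a column and $a\in\{0,1\}^{2q}$.
* There is a hint table, each cell of which holds a key in $3q$ bits.
* For each key $(j,a)$ there is one cell, called its *sheet*. For every column $j'\neq j$, the sheet has a field pointing to a cell of column $j'$. It also has $d$ fields, each blank or naming a hint cell, which specify a set $U$. Each field has $O(q)$ bits and is interpreted through a fixed surjection onto its possible values.

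DEFINITION 4. For a batch $e$, the key $(j,a)$ is confirmed on $(x,z)$ if the following conditions hold, where $U$ is the set specified by its sheet.

(a) Column $j$ has no marked cell, and its address is $a$.

(b) Every pointer in the sheet leads to a marked cell.

(c) Every hint cell in $U$ holds $(j,a)$.

(d) At most $q^5$ tickets $\pi$ of $e$ satisfy $W_\pi\cap U=\emptyset$, and none of them is valid on $x$.

Put $g_e(x,z)=1$ if some key is confirmed, and $g_e(x,z)=0$ otherwise.

A *view* is a set of cells of $z$, called the seen cells, together with their contents. It is *inconclusive* if

* at most $\Gamma$ cells are seen;
* every column has a seen marked cell or an unseen cell; and
* some column has no seen marked cell.

LEMMA 4 (Shortcut Lemma). (i) *For every ticket $\pi$ of $e$, some decision tree of depth $O(\ell q^{11})$ computes $g_e(x,z)$ for all $z$ and all $x$ on which $\pi$ is valid.*

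(ii) *To every set $S$ of at most $\Gamma$ cells one can associate a list $X_e(S)$ of at most $q^5$ tickets with the following property. Suppose that no ticket in $X_e(S)$ is valid on $x$, and that $z$ is uniform subject to an inconclusive view on $S$. Then $g_e(x,z)$ takes each of its two values with probability at least $N^{-1/2}$.*

(iii) *Let a procedure adaptively read cells of a uniform $z$. The probability that it stops after at most $\Gamma$ cells with a view that is not inconclusive is $o(1)$.*

*Proof.* (i) Read the keys in the $d$ cells of $W_\pi$. Since $\pi$ is valid, (c) and (d) imply that every confirmed key is on this list.

While the list contains keys $(j,a)$ and $(j',a')$ with $j\neq j'$, read the pointer to column $j'$ in the sheet of $(j,a)$, and read the cell to which it leads. If that cell is marked, delete $(j',a')$, which violates (a). Otherwise delete $(j,a)$, which violates (b).

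After fewer than $d$ steps of $O(q)$ queries each, all remaining keys have the same column $j$. Read this column and compute its address $a$. Only $(j,a)$ can be confirmed, and we test the four conditions for it. The total number of queries is $O(dq+\ell q^2+q^{19})=O(\ell q^{11})$.

(ii) Apply Lemma 3 to the hint cells in $S$ to obtain $U$. Let $X_e(S)$ consist of the tickets $\pi$ with $W_\pi\cap U=\emptyset$.

To force $g_e=0$, mark one unseen cell in each column that has no seen marked cell. Then (a) fails for every key.

To force $g_e=1$, take a column $j$ with no seen marked cell. It has an unseen cell. Since $\ell^2>\Gamma$, the sheet of some key $(j,a)$ is also unseen. Fill the unseen cells of column $j$ so that none is marked and the address is $a$. In every other column take a seen marked cell, or mark an unseen one. Write pointers to these cells, together with the set $U$, into the sheet. Write $(j,a)$ into all cells of $U$, which are unseen. Now $(j,a)$ is confirmed.

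In either case we have fixed $O(\ell q^{11})=o(\log N)$ unseen bits, which proves the claim.

(iii) If the second condition for an inconclusive view fails, some column of $z$ has no marked cell at all. This has probability at most $\ell(1-1/\ell)^{\ell q}\leq(2/e)^q$.

If the third condition fails, at least $\ell$ of the first $\Gamma$ column cells read are marked. Each newly read column cell is marked with probability $1/\ell$. By Markov's inequality, this event has probability at most $\Gamma/\ell^2=o(1)$. ∎

The target function is
$$f_\Phi(x,z_1,\dots,z_K)=g_1(x,z_1)\oplus\cdots\oplus g_K(x,z_K).$$
Since $\ell q^5=o(\log N)$, it has $N^{1+o(1)}$ input bits. The sets of Lemma 3 can be found by exhaustive search in time $2^{N^{o(1)}}$. After that, $f_\Phi$ can be evaluated in time polynomial in $N$, without any knowledge of a solution. Figure 1 shows how a learner $L$ with time bound $T$ is used to decide $\Phi$.

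```
Algorithm DECIDE(Φ):
begin
  n ← 2^D;
  construct f_Φ and pad it to n variables with irrelevant ones;
  run L for at most T(n) steps, supplying examples and
    answering queries by evaluating f_Φ;
  if L has not output a decision tree h of size at most n^C
    then reject;
  estimate the error of h within (1/2 − ε)/4, with confidence 0.99;
  if the estimate is less than (1/2 + ε)/2 then accept else reject
end.
```

FIG. 1. Algorithm DECIDE.

## 4. CORRECTNESS

We begin with satisfiable systems.

LEMMA 5. *If $\Phi$ is satisfiable, $f_\Phi$ has a decision tree of depth at most $D$.*

*Proof.* Obtain a valid ticket for every batch by Lemma 2(i), and then evaluate every $g_e$ by Lemma 4(i). Both steps succeed on every input. Since $K\ell=O(w)$, the depth is
$$wq^{12}+O(K\ell q^{11})=(1+O(1/q))\,wq^{12}\leq D.\qquad∎$$

The next lemma shows that, for far systems, even much larger trees do essentially no better than guessing.

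LEMMA 6. *Let $\Phi$ be $(\rho,\gamma)$-far, and let $1\leq C<\rho$ be a constant. Every decision tree of size at most $2^{CD}$ has error at least $1/2-o(1)$ for $f_\Phi$.*

*Proof.* Fix $C'$ with $C<C'<\rho$. A uniform input reaches a leaf of depth greater than $C'D$ with probability at most $2^{(C-C')D}=o(1)$. After truncation, it suffices to consider a tree $h$ of depth at most $C'D$.

Run $h$ on a uniform input. Let $S_e$ be the set of cells of $z_e$ in which it queries at least one bit, and consider the view consisting of their entire contents. Call $e$ *undecided* if this view is inconclusive and no ticket in $X_e(S_e)$ is valid on $x$. We show that many batches are undecided.

First, the number of batches with $|S_e|>\Gamma$ is at most
$$C'D/\Gamma=O\bigl(N/(\ell^2q)\bigr)=o(K).$$
For these batches put $X_e(S_e)=\emptyset$.

Second, fix $x$ and all $z_{e'}$ with $e'\neq e$. Then $h$ is a procedure as in Lemma 4(iii). So the expected number of batches that have $|S_e|\leq\Gamma$ and a view that is not inconclusive is $o(K)$. By Markov's inequality, this number is $o(K)$ with probability $1-o(1)$.

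Third, fix $z_1,\dots,z_K$. Then $h$ becomes a tree of depth at most $C'D$ on $x$, whose leaves determine all the lists $X_e(S_e)$. By Lemma 2(ii), with probability $1-o(1)$ at least $\gamma K/3$ of these lists contain no valid ticket.

Consequently, with probability $1-o(1)$, at least $\gamma K/4$ batches are undecided.

Now condition on $x$ and on all $K$ views. This determines the path followed by $h$, its output, and the set of undecided batches. The unseen cells remain uniform and independent, because changing them does not change the path. Hence the values $g_e(x,z_e)$ are conditionally independent. If at least $\gamma K/4$ batches are undecided, Lemma 4(ii) gives, for the conditional expectations,
$$\left|\mathbb E(-1)^{f_\Phi}\right|=\prod_{e=1}^K\left|\mathbb E(-1)^{g_e}\right|\leq\left(1-2N^{-1/2}\right)^{\gamma K/4}=o(1),$$
since $K=N^{1-o(1)}$. The fixed output of $h$ is then wrong with conditional probability at least $1/2-o(1)$. Averaging completes the proof. ∎

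THEOREM 7. *Let $\varepsilon<1/2$ and $C\geq1$ be constants. Assume either that Gap-ETH holds and $C<2$, or that Strong Gap-ETH holds. Then no algorithm $(C,\varepsilon)$-learns decision trees in time*
$$T(n)=n^{\log\log n/(\log\log\log n)^{25}}.$$
*In particular, under Strong Gap-ETH, no polynomial time algorithm with membership queries learns decision trees under the uniform distribution, with error $\varepsilon$, by decision trees of any size.*

*Proof.* By Lemma 1, $H(\rho)$ holds for some $\rho>C$. Suppose that a learner $L$ exists, and run DECIDE on the systems given by $H(\rho)$.

If $\Phi$ is satisfiable, Lemma 5 shows that the padded target has a tree of size at most $n=2^D$. DECIDE then accepts with probability at least $0.65$.

If $\Phi$ is $(\rho,\gamma)$-far, apply Lemma 6 for each setting of the padding variables. Every tree of size at most $n^C$ has error at least $1/2-o(1)$, so DECIDE accepts with probability at most $0.01$. Running it twice and accepting if either run accepts gives a bounded-error algorithm.

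By (1), $\log D\sim\log N$ and $\log\log D\sim q$. Therefore
$$\log T(n)=\frac{D\log D}{(\log\log D)^{25}}=O(N/q)=o(N).$$
The running time of DECIDE is $2^{N^{o(1)}}+\mathrm{poly}(T(n),n^C,N)=2^{o(N)}$, contradicting $H(\rho)$.

For the last statement, a polynomial time algorithm outputs a tree of size at most $n^C$ for some constant $C$, and its running time is eventually less than $T(n)$. ∎

The proof applies unchanged if the learner is given a circuit for the target, and the hard targets depend on only $(\log n)^{1+o(1)}$ variables.

Two gaps remain. First, the exponent in Theorem 7 differs from the upper bound of Blanc *et al.* (2021) by a power of $\log\log\log n$, and the theorem does not exclude a smaller exponent for hypotheses of superpolynomial size. Second, the restriction $C<2$ under Gap-ETH cannot be removed using the systems of Lemma 1(i), because the lists $\{0^a,1^a\}$ satisfy all their constraints.
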